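# HOW SHARP IS OCCAM'S RAZOR?

Claude

*Autonomous unpublished manuscript*

The probability that one of $r$ hypotheses with error at least $\varepsilon$ fits $m$ observations is at most $\lambda=r(1-\varepsilon)^m$. For each fixed $\varepsilon$, as $m\to\infty$ and then $\lambda\to0$, we determine to leading order how much can be subtracted from this bound for all hypothesis classes. The answer is $\lambda^2/2$, unless $q=1/(1-\varepsilon)$ is a prime power, when it is a piecewise linear interpolation of $\lambda^2/(q+1)$. If $\varepsilon<1/2$ and the number of such hypotheses that fit has subexponential moments, the best asymptotic bound at every $\lambda$ is $1-e^{-\lambda}$. This last statement fails at $\varepsilon=1/2$.

*Keywords:* Machine learning, Occam's Razor, union bound, matroids, finite geometries

> "It is vain to do with more what can be done with fewer"
> William of Occam

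## 1. Introduction

The case for simple explanations rests on a count. There are few simple hypotheses, each poor one is unlikely to fit the data, and so probably no poor one fits. Blumer, Ehrenfeucht, Haussler and Warmuth [2] derived their learnability theorem from this count: the probability that $m$ observations fail to refute one of $r$ hypotheses with error at least $\varepsilon$ is at most $\lambda=r(1-\varepsilon)^m$. The count charges a sample once for every poor hypothesis that it spares, so it is exact only if no sample spares two. How nearly can a hypothesis class achieve this?

Langford [8] used hypotheses with independent errors to show that the bound cannot be lowered by more than a term of order $\lambda^2$. Such hypotheses have limiting failure probability $1-e^{-\lambda}$. As far as we know, published bounds leave the worst case anywhere between this value and $\min(1,\lambda)$. The shell decomposition bounds of [9] improve the count when the hypotheses have different errors. Work on limited independence, such as [1], treats related extremal problems under assumptions on the joint distribution.

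We fix $\varepsilon$, let $m\to\infty$, and find the leading correction for small $\lambda$ with no assumption on the class (Theorem 3.3). It depends on the arithmetic of $q=1/(1-\varepsilon)$. To second order in $\lambda$, independent errors are the worst case precisely when $q$ is not a prime power. Otherwise the worst case comes from a finite projective space.

For $\varepsilon<1/2$ we also show that independent errors are asymptotically the worst case at every $\lambda$, among classes that satisfy a moment condition (Theorem 4.4). We have not been able to remove that condition.

## 2. The Razor tested

Fix $0<\varepsilon<1$, and put $p=1-\varepsilon$ and $q=1/p$. Implied constants may depend on $\varepsilon$. As in [2], a *learning problem* consists of a hypothesis class, a target function, and a distribution $P$ from which observations are drawn independently. A hypothesis is *bad* if it disagrees with the target with probability at least $\varepsilon$. A sample is *misleading* if some bad hypothesis is consistent with it.

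**2.1. Definition.** For $\lambda>0$, take the supremum of the probability that a sample of size $m$ is misleading, over all problems with at most $\lambda q^m$ bad hypotheses. Let $F(\lambda)$ be the upper limit of this supremum as $m\to\infty$.

Requiring error strictly greater than $\varepsilon$, as [2] does, gives the same supremum, since we may put arbitrarily small mass on a new point at which every bad hypothesis errs. Thus Lemma 2.1 of [2] gives $F(\lambda)\le\lambda$.

The correction to this bound will be the following function $\Phi$. If $q$ is not a prime power, let $\Phi(\lambda)=\lambda^2/2$. If $q$ is a prime power, let $\Phi(0)=0$ and

$$\Phi(\lambda)=a\lambda-\frac{qa^2}{q+1}\qquad\text{for } a\le\lambda\le qa,\quad a=\frac{q^{j}}{q-1},\quad j\in\mathbb Z.$$

This is the linear interpolation of $\lambda^2/(q+1)$ at the points $q^j/(q-1)$. In both cases $\Phi$ is convex, $\Phi(q\lambda)=q^2\Phi(\lambda)$, and $\Phi(\lambda)/\lambda^2$ lies between positive constants.

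**2.2. Lemma.** *We have $F(\lambda)\ge1-e^{-\lambda}$. Moreover, $F(\lambda)\ge\lambda-\Phi(\lambda)-O(\lambda^3)$ as $\lambda\to0$.*

**Proof.** Let $r=\lfloor\lambda q^m\rfloor$ and let the target be the zero function. First let an observation consist of $r$ independent bits, each equal to 1 with probability $\varepsilon$, and take the coordinate functions as bad hypotheses. A sample is misleading with probability $1-(1-p^m)^r\to1-e^{-\lambda}$. This proves the first assertion, and also the second when $q$ is not a prime power.

Now let $q$ be a prime power, and suppose $a\le\lambda<qa$ with $a=q^{-j}/(q-1)$ and $j\ge0$. Put $d=m-j$ and draw observations uniformly from $\mathrm{GF}(q)^{d+1}$. Take one nonzero linear form in $x_1,\dots,x_d$ from each of the $n_d=(q^d-1)/(q-1)$ classes of proportional forms. Add $r-n_d$ distinct forms $x_{d+1}+v(x_1,\dots,x_d)$, which is possible for large $m$. Every form has error $\varepsilon$.

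The forms of the first kind are all refuted exactly when the sample spans $\mathrm{GF}(q)^d$ in its first $d$ coordinates. This has probability $\prod_{i<d}(1-q^{i-m})$. Given this event, each form of the second kind is consistent with probability $q^{-m}$, and no two are consistent together. The probability of a misleading sample therefore tends to

$$1-(1-\lambda+a)\prod_{i>j}(1-q^{-i})=\lambda-a(\lambda-a)-\frac{a^2}{q+1}+O(\lambda^3).$$

The right side is $\lambda-\Phi(\lambda)+O(\lambda^3)$. □

For upper bounds we study the hypotheses that remain near the end of a long sample. Let $A_h$ be the event that the bad hypothesis $h$ agrees with one observation. By extending the probability space, we may enlarge each $A_h$ to have probability exactly $p$. This can only make a misleading sample more likely. For a set or tuple $C$ of hypotheses, write $A_C=\bigcap_{h\in C}A_h$.

**2.3. Definition.** A *system* $M$ is a finite list of events, each of probability $p$, identified with their joint distribution. A *step* draws one observation and deletes the members whose events do not occur. The surviving members retain their original joint distribution. A *chain of weight $\lambda$* is a Markov chain of systems $(M_t)_{t\in\mathbb Z}$ that evolves by such steps and satisfies $E|M_t|\le\lambda p^t$ for every $t$.

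Systems converge if their sizes are eventually equal and their joint distributions converge. Given $M_s$, we may generate the later terms of a chain by independent observations and regard them as sublists of $M_s$.

**2.4. Lemma.** (a) *Suppose $m_n\to\infty$, and let the $n$th of a sequence of systems have at most $\lambda q^{m_n}$ members. There are a subsequence and a chain of weight $\lambda$ such that, for every $t$, the system remaining after $m_n+t$ steps converges in distribution to $M_t$. Likewise, any sequence of chains of weight $\lambda$ has a subsequence converging, at every time, to a chain of weight $\lambda$.*

(b) *In any chain, almost surely $P(A_g\cap A_h)\ge p^2$ for all $t$ and all $g,h\in M_t$.*

**Proof.** (a) The systems of size at most $K$ form a compact set, so Markov's inequality gives tightness for each $t$. Choose a diagonal subsequence. The distribution of the result of a step depends continuously on the system. Hence the limit at time $t+1$ is obtained by one step from the limit at time $t$, and the limits are the marginals of a chain. Fatou's lemma bounds its weight.

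(b) Fix $\eta>0$ and look back $L$ steps. The probability that $M_t$ contains a pair with $P(A_g\cap A_h)\le(1-\eta)p^2$ is at most

$$\Pr(|M_{t-L}|>Kq^L)+K^2(1-\eta)^L\le\lambda p^t/K+K^2(1-\eta)^L.$$

Let $L\to\infty$ and then $K\to\infty$. □

In particular, for every $\lambda$ there is a chain of weight $\lambda$ with $\Pr(M_0\ne\emptyset)=F(\lambda)$.

## 3. The Razor at high confidence

We use the terminology of [10] for matroids. Call a matroid with rank function $\rho$ *admissible* if there are events indexed by its elements such that

$$P(A_C)=p^{\rho(C)}\quad\text{for every set } C.$$

For a simple matroid $M$, put $w(M)=\sum_\ell(|\ell|-1)$, where $\ell$ ranges over the lines, that is, the flats of rank two. We will see that nearly worst classes give rise to admissible matroids, and that $w$ measures the overcount in the union bound.

**3.1. Lemma.** *Suppose that the events of every $M_t$ in a chain are almost surely pairwise independent. Then every $M_t$, with its own events, is almost surely a simple admissible matroid.*

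**Proof.** Fix $\eta>0$. Call a pair $(h,C)$ with $h\notin C$ *skew* if

$$|P(A_h\cap A_C)-pP(A_C)|\ge\eta\quad\text{and}\quad P(A_C\setminus A_h)\ge\eta.$$

The functions $1_{A_h}-p$ are orthogonal and have norm at most 1. By Bessel's inequality, each $C$ forms a skew pair with at most $\eta^{-2}$ members of a system.

Condition on $M_{t+1-L}$, and let $x_1,\dots,x_L$ be the observations leading to $M_{t+1}$. *Mark* the index $i$ if some $h\in M_{t+1-L}$ is refuted by $x_i$ alone and forms a skew pair with a subset of $M_{t+1}$. At most $2^{|M_{t+1}|}\eta^{-2}$ indices are marked. If $M_t$ contains a skew pair $(h,C)$, then $x_L$ falls in $A_C\setminus A_h$ with probability at least $\eta$, and in that case $L$ is marked. By the symmetry of the observations,

$$\eta\Pr(M_t\text{ contains a skew pair})\le\Pr(|M_{t+1}|>K)+\frac{2^K}{\eta^2L}.$$

Let $L\to\infty$ and then $K\to\infty$. Almost surely there are no skew pairs, for any $\eta>0$.

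Thus adjoining $h$ to $C$ multiplies $P(A_C)$ by either $p$ or 1. The factor is 1 exactly when $A_C\subseteq A_h$ up to a null set, and this persists when $C$ is enlarged. These are the rank axioms for $\rho(C)=\log_pP(A_C)$. Pairwise independence makes the matroid simple. □

The arithmetic enters through the following consequence of the Growth Rate Theorem of Geelen, Kung and Whittle ([5]; see also [6, Theorem 1.1]).

*Suppose a minor-closed class of matroids omits some simple matroid of rank two and, for every prime power $s$, omits some $\mathrm{GF}(s)$-representable matroid. Then, for some constant $c$, its simple members of rank $j$ have at most $cj^2$ elements.*

**3.2. Lemma.** *For every $\eta>0$ there is a constant $B$ such that every simple admissible matroid satisfies $w(M)\ge(1-\eta)\Phi(|M|)-B$.*

**Proof.** Write $N=|M|$.

*Case 1: $q$ is a prime power.* With $n_d=(q^d-1)/(q-1)$, we show by induction on $d\ge0$ that

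$$w(M)\ge n_dN-\frac{n_dn_{d+1}}{q+1}.\tag{1}$$

This is clear if $d=0$ or $N=0$. For the induction step, fix an element $e$, and let $M'$ be the restriction of $M$ to the survivors of one step conditioned on deleting $e$.

Each other element survives with probability $p$, so $E|M'|=p(N-1)$. If two points of a line survive, then almost surely the whole line does. This has conditional probability $(p^2-p^3)/(1-p)=p^2$ for a line avoiding $e$, and zero for a line through $e$. The lines through $e$ contribute $N-1$ to $w(M)$. Hence

$$E\,w(M')=p^2\bigl(w(M)-(N-1)\bigr).$$

Apply (1) to $M'$ and take expectations. Using $n_{d+1}=1+qn_d$, we obtain

$$w(M)\ge n_{d+1}(N-1)-\frac{q^2n_dn_{d+1}}{q+1}=n_{d+1}N-\frac{n_{d+1}n_{d+2}}{q+1},$$

which completes the induction.

For $N\ge1$, choose $d\ge0$ so that $a=q^d/(q-1)$ satisfies $a\le N\le qa$. Since $a-1\le n_d\le a$ and $n_{d+1}\le qa$, inequality (1) gives $w(M)\ge\Phi(N)-N$. This suffices.

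*Case 2: $q$ is not a prime power.* The admissible matroids form a minor-closed class, since contracting $e$ corresponds to conditioning on $A_e$. The probability that none of the events occurs is

$$\sum_C(-1)^{|C|}p^{\rho(C)},$$

a normalized value of the characteristic polynomial (compare the critical problem of [4]). For a line with $k$ points it equals $(1-p)(1-(k-1)p)$. So lines have at most $q+1$ points.

For the projective geometry of rank $d$ over $\mathrm{GF}(s)$, the sum equals $\prod_{i=0}^{d-1}(1-s^ip)$. No factor vanishes, so the product is negative for the least $d$ with $s^{d-1}>q$. That geometry is therefore not admissible. The Growth Rate Theorem now supplies a constant $c$ as above.

Call a triple *good* if it consists of three distinct elements of a four-element circuit. Let $g$ be the probability that three independent uniform draws from $M$ form a good triple. Make $j$ such draws. Except with probability at most $cj^3/N$, they are distinct and form an independent set. In that case each good triple among them yields a further point of their span. Different triples yield different points, since fundamental circuits are unique. Consequently

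$$g\le cj^2\Big/\binom j3+\frac{cj^3}{N}.$$

Since $j$ is arbitrary, $g\to0$ uniformly as $N\to\infty$.

Let $T$ be the number of three-element collinear sets, so that $T=O(N^2)$. Let $t_v$ count the ordered pairs $(x,y)$ for which $\{v,x,y\}$ is such a set. There are $\sum_vt_v^2\ge36T^2/N$ tuples $(v,x,y,x',y')$ in which both pairs are counted by $t_v$. In at most $6Tq^2$ of them, the two pairs lie on the same line. In all the others, $\{x,y,x',y'\}$ is a circuit, so $(x,y,x')$ is good. Each triple arises from at most $q^2$ tuples. Thus

$$q^2gN^3\ge36T^2/N-6Tq^2,$$

and $T=o(N^2)$. Finally,

$$w(M)=\binom N2-\sum_\ell\binom{|\ell|-1}{2}\ge\binom N2-T=\left(\tfrac12-o(1)\right)N^2.\qquad\square$$

We now show that the examples of Lemma 2.2 are optimal to second order among all hypothesis classes.

**3.3. Theorem.** *For every fixed $0<\varepsilon<1$,*

$$F(\lambda)=\lambda-\Phi(\lambda)+o(\lambda^2)\qquad\text{as }\lambda\to0.$$

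**Proof.** Put $D(\lambda)=\lambda-F(\lambda)$. Lemma 2.2 gives $D(\lambda)\le\Phi(\lambda)+O(\lambda^3)$. Choose $\lambda_n\to0$ along which $D/\Phi$ tends to its lower limit. We must show that this limit is at least 1.

Write $\lambda_n=\mu_np^{L_n}$, where $1\le\mu_n<q$ and the integers $L_n$ tend to infinity. After a shift in time, there are chains $M^n$ of weight $\mu_n$ with $\Pr(M^n_{L_n}\ne\emptyset)=F(\lambda_n)$. By Lemma 2.4(a), we may assume that $\mu_n\to\mu$ and that these chains converge to a chain $(M_t)$.

For a system $S$, let $W$ be its set of survivors after $k$ steps, and define the *overcount*

$$R_k(S)=E(|W|-1)_+=|S|p^k-\Pr(W\ne\emptyset).$$

Fix $t$ and put $k=L_n-t$. Then

$$D(\lambda_n)=p^k\bigl(\mu_np^t-E|M^n_t|\bigr)+E\,R_k(M^n_t).\tag{2}$$

Both terms are nonnegative, so both are $O(p^{2k})$, with a constant depending on $t$. We draw three conclusions.

*(i) $E|M_t|=\mu p^t$.* The first term of (2) shows that $E|M^n_t|\to\mu p^t$. We must check that no mass is lost in the limit.

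Suppose all pairs in $S$ satisfy the inequality of Lemma 2.4(b). Counting the members that survive together with one fixed member, as in Kounias's bound [7], gives $R_k(S)\ge(|S|-1)p^{2k}$. Applying this after the first $i\le k$ steps gives

$$R_k(S)\ge(|S|p^i-1)p^{2(k-i)}=p^{2k}q^i(|S|-q^i).$$

Since also $R_k\ge0$, the second term of (2) shows that $\limsup_nE(|M^n_t|-q^i)_+=O(q^{-i})$. This proves (i).

*(ii) $M_t$ is almost surely a simple admissible matroid.* For distinct $g,h\in S$ we have $R_k(S)\ge P(A_g\cap A_h)^k$. Suppose that, with positive probability, $M_t$ contained distinct members with $P(A_g\cap A_h)>(1+\eta)p^2$. This is an open condition, so $M^n_t$ would satisfy it with probability bounded away from zero. Then $p^{-2k}E\,R_k(M^n_t)\to\infty$, a contradiction. With Lemma 2.4(b), this proves pairwise independence for every $t$, and Lemma 3.1 applies.

*(iii) $\liminf_np^{-2k}E\,R_k(M^n_t)\ge E\,w(M_t)$.* Consider systems $S_n$ that satisfy the inequality of Lemma 2.4(b) and converge to a simple admissible matroid $S$. Choose a spanning tree on each line of $S$. These trees have $w(S)$ edges in all.

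A set $W$ containing no three noncollinear points contains at most $(|W|-1)_+$ of these edges. In $S_n$, each edge survives $k$ steps with probability at least $p^{2k}$. Each noncollinear triple survives with probability $(p^3+o(1))^k=o(p^{2k})$. Hence

$$R_k(S_n)\ge(w(S)-o(1))p^{2k}.$$

Skorokhod's representation theorem and Fatou's lemma now give (iii).

Combining (2) and (i)–(iii) with Lemma 3.2 and Jensen's inequality, we get

$$\liminf_n\frac{D(\lambda_n)}{p^{2L_n}}\ge p^{-2t}\bigl((1-\eta)\Phi(\mu p^t)-B\bigr)=(1-\eta)\Phi(\mu)-Bp^{-2t}.$$

Let $t\to-\infty$ and then $\eta\to0$. Since $\Phi(\lambda_n)=p^{2L_n}\Phi(\mu_n)$, the theorem follows. □

Thus $(\lambda-F(\lambda))/\lambda^2$ tends to $1/2$ for every $\varepsilon<1/2$, while for $\varepsilon=1/2$ it oscillates, with lower limit $1/3$ and upper limit $3/8$.

The prime powers are not the only exceptions when $\lambda$ is large. For $q=6$, draw observations uniformly from $\mathrm{GF}(2)^{m+1}\times\mathrm{GF}(3)^{m+1}$, and let the target be $(0,0)$. Take as hypotheses all pairs of nonzero linear forms, one on each factor, up to scalars. There are at most $3\cdot6^m$ of them, each has error $5/6$, and every sample of size $m$ is misleading. So $F(3)=1$.

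## 4. The Razor below one half

We turn to arbitrary $\lambda$, under an assumption that excludes extremely large groups of survivors.

**4.1. Definition.** Consider a sequence of learning problems with sample sizes $m\to\infty$, and let $N$ be the number of bad hypotheses consistent with the sample. The sequence has *subexponential moments* if $EN^k\le e^{o(m)}$ for every fixed $k$.

The condition allows strong correlations between hypotheses, and it allows the variance of $N$ to be unbounded.

**4.2. Lemma.** *Suppose a sequence of problems with at most $\lambda q^m$ bad hypotheses has subexponential moments, and the probability of a misleading sample tends to $\beta$. Then there is a chain of weight $\lambda$ with $\Pr(M_0\ne\emptyset)\ge\beta$ in which, almost surely,*

$$P(A_h\mid Y)\le P(A_h\mid A_C)\tag{3}$$

*whenever $h\in M_t$, $C\subseteq M_t$, $Y$ is a Boolean combination of the events of $C$, and both conditioning events have positive probability.*

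**Proof.** Discard the hypotheses with $P(A_h)<p-m^{-1/2}$. The probability that any of them is consistent is at most $\lambda e^{-\sqrt m}$. Enlarge the other events to have probability $p$, and let $N_s$ be the number of survivors of $s$ steps.

For fixed $k$ and $t$, we still have

$$EN_{m+t}^k=\sum_CP(A_C)^{m+t}\le e^{o(m)},$$

where $C$ ranges over $k$-tuples. Indeed, the tuples with $P(A_C)\le p^k$ contribute $O(1)$. Each other term is at most $e^{O(\sqrt m)}$ times the corresponding term of $EN^k$, because the enlargement increased $P(A_C)$ by at most $km^{-1/2}$.

Take the chain given by Lemma 2.4(a), and suppose that (3) fails with positive probability. By countability, we can fix $t$, $k$, a Boolean formula defining $Y_C$ from a $k$-tuple $C$, and positive rationals $\eta$ and $a<b$, such that with positive probability $M_t$ contains some $(h,C)$ with

$$P(A_C)>0,\qquad P(Y_C)>\eta,\qquad P(A_h\mid A_C)<a<b<P(A_h\mid Y_C).$$

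These conditions are open. Hence, along the subsequence, some such $(h,C)$ survives $s=m+t$ steps with probability at least a constant $\delta>0$. Let $n$ be the largest number of such $h$ for any one $C$ in the initial system. The union bound gives

$$\delta\le na^s\sum_CP(A_C)^s=na^sEN_s^k.$$

On the other hand, take a tuple $C$ attaining $n$, and condition on all $s$ observations lying in $Y_C$. By Jensen's inequality,

$$EN_s^j\ge\eta^s(nb^s)^j\ge\bigl(\eta(b/a)^j\bigr)^se^{-o(m)}.$$

For a sufficiently large fixed $j$, this grows exponentially, a contradiction. □

Call distinct members $g,h$ of a system *neighbors* if $P(A_g\cap A_h)\ne p^2$. The next lemma is the only place where $\varepsilon<1/2$ is used.

**4.3. Lemma.** *Suppose $\varepsilon<1/2$ and a system satisfies* (3). *Then each $A_h$ is independent of the algebra generated by the events of all the other members that are not neighbors of $h$.*

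**Proof.** Taking $Y$ to be the whole space in (3) shows, by induction on $|C|$, that $P(A_C)>0$ and $P(A_h\mid A_C)\ge p$ for all $h$ and $C$.

It suffices to prove that $P(A_h\mid A_C)=p$ whenever $C$ contains neither $h$ nor a neighbor of $h$. Let $C$ be a minimal counterexample. It has two distinct members $i$ and $j$. Let $Q$ be $P$ conditioned on $A_{C\setminus\{i,j\}}$, and put

$$U=A_i\cap A_j,\qquad V=A_i^c\cap A_j^c.$$

By minimality, $Q(A_h)=p$, and under $Q$ the event $A_h$ is independent of each of $A_i$ and $A_j$. Since $1_V=1-1_{A_i}-1_{A_j}+1_U$, it follows that

$$Q(A_h\cap V)-pQ(V)=Q(A_h\cap U)-pQ(U)=:\Delta>0.$$

In particular, $Q(V)>0$. Also $Q(A_i)$ and $Q(A_j)$ are at least $p>1/2$, so

$$Q(V)=1-Q(A_i)-Q(A_j)+Q(U)<Q(U).$$

Therefore $Q(A_h\mid V)=p+\Delta/Q(V)$ exceeds $Q(A_h\mid U)=p+\Delta/Q(U)$. This contradicts (3). □

**4.4. Theorem.** *Fix $\varepsilon<1/2$ and $\lambda>0$. For every sequence of learning problems with at most $\lambda(1-\varepsilon)^{-m}$ bad hypotheses and subexponential moments, the probability of a misleading sample is at most*

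$$1-e^{-\lambda}+o(1).$$

*Hypotheses with independent errors attain this bound.*

**Proof.** Pass to a subsequence along which the probability tends to its upper limit, and take the chain of Lemma 4.2. We must show that $\Pr(M_0=\emptyset)\ge e^{-\lambda}$.

Let $G_L$ be the number of ordered pairs of neighbors in $M_{-L}$. We first show that

$$p^{2L}G_L\to0\quad\text{in probability as }L\to\infty.\tag{4}$$

Fix $K$, and let $\tau$ be the infimum of the times $t\le0$ at which $|M_t|>Kp^t$ or $t=0$. Possibly $\tau=-\infty$. Since $|M_t|p^{-t}$ is a nonnegative martingale with mean at most $\lambda$, we have $\Pr(\tau<0)\le\lambda/K$.

For $t\ge-L$, define

$$Z_t=p^{-2t}\sum\left(\frac{p^2}{P(A_g\cap A_h)}\right)^{t+L},$$

where the sum is over ordered pairs of neighbors in $M_t$. Given the past up to time $-L$, this is a martingale starting at $p^{2L}G_L$. By optional stopping,

$$E[p^{2L}G_L;\ \tau>-L]=E[Z_\tau;\ \tau>-L].$$

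By Lemma 2.4(b), every ratio in the sum is strictly less than 1. On the event $\tau>-L$ we have $|M_\tau|\le|M_{\tau-1}|\le Kp^{\tau-1}$, and hence $Z_\tau\le(K/p)^2$. Whenever $\tau$ is finite, $Z_\tau\to0$ as $L\to\infty$. Dominated convergence shows that the expectations tend to zero. Since $K$ is arbitrary, (4) follows.

Now condition on $M_{-L}$ and introduce its members one at a time, in the manner of Boppana and Spencer [3]. Let $u_i$ be the probability that none of the first $i$ members survives to time 0, and let $d_i$ be the number of neighbors of member $i$.

By Lemma 4.3, the survival of member $i$ is independent of the event that none of its earlier non-neighbors survives. That event has probability at most $u_{i-1}+d_ip^L$. Hence

$$u_{i-1}-u_i\le p^L(u_{i-1}+d_ip^L).$$

Iterating gives

$$\Pr(M_0=\emptyset\mid M_{-L})\ge(1-p^L)^{|M_{-L}|}-\min(1,p^{2L}G_L).$$

Take expectations. By Jensen's inequality and (4),

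$$\Pr(M_0=\emptyset)\ge(1-p^L)^{\lambda p^{-L}}-o(1),$$

and the right side tends to $e^{-\lambda}$.

For the independent hypotheses of Lemma 2.2, $N$ is binomial with bounded mean. Its moments are therefore bounded, which proves the last assertion. □

The threshold $1/2$ is exact. Take the $2^m-1$ nonzero parities on $\mathrm{GF}(2)^m$, with the uniform distribution and the zero target. Here $\varepsilon=1/2$ and $\lambda=1$. For fixed $k$ there are $O(2^{m\rho})$ $k$-tuples of rank $\rho$, each consistent with probability $2^{-m\rho}$, so every moment of $N$ is bounded. Yet the probability of a misleading sample tends to

$$1-\prod_{i\ge1}(1-2^{-i})=0.711\ldots,$$

which exceeds $1-e^{-1}=0.632\ldots$.

## 5. Open problems

Can the moment condition be removed from Theorem 4.4, so that $F(\lambda)=1-e^{-\lambda}$ for all $\lambda$ whenever $\varepsilon<1/2$? Theorem 3.3 confirms this to second order, and it would suffice to prove (3) in every chain.

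When $q$ is a prime power, are the linear forms of Lemma 2.2 optimal beyond second order?

Finally, the example with $q=6$ extends to every integer $q\ge2$, by taking one factor for each prime power in $q$. Is there any nonintegral $q$ for which $F(\lambda)$ ever exceeds $1-e^{-\lambda}$?

## References

[1] I. Benjamini, O. Gurel-Gurevich and R. Peled, On k-wise independent distributions and Boolean functions, arXiv:1201.3261 (2012).

[2] A. Blumer, A. Ehrenfeucht, D. Haussler and M.K. Warmuth, Occam's Razor, Inform. Process. Lett. 24 (1987) 377–380.

[3] R. Boppana and J. Spencer, A useful elementary correlation inequality, J. Combin. Theory Ser. A 50 (1989) 305–307.

[4] H.H. Crapo and G.-C. Rota, On the Foundations of Combinatorial Theory: Combinatorial Geometries (MIT Press, Cambridge, MA, 1970).

[5] J. Geelen, J.P.S. Kung and G. Whittle, Growth rates of minor-closed classes of matroids, J. Combin. Theory Ser. B 99 (2009) 420–427.

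[6] J. Geelen and P. Nelson, On minor-closed classes of matroids with exponential growth rate, arXiv:1110.6668 (2011).

[7] E.G. Kounias, Bounds for the probability of a union, with applications, Ann. Math. Statist. 39 (1968) 2154–2158.

[8] J. Langford, Tutorial on practical prediction theory for classification, J. Mach. Learn. Res. 6 (2005) 273–306.

[9] J. Langford and D. McAllester, Computable shell decomposition bounds, J. Mach. Learn. Res. 5 (2004) 529–547.

[10] J. Oxley, Matroid Theory, 2nd ed. (Oxford University Press, Oxford, 2011).
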